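# Multi-agent congestion cost minimization with arbitrary private costs in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ agents that repeatedly cross a network whose links have unknown random outcomes. An agent taking a link pays a private, arbitrary nondecreasing function of the number of agents taking that link in the same period. It may also wait, at the minimum cost. Without waiting, the least total cost is NP-hard to approximate within $n^{1-\gamma}$ for any $\gamma>0$, even with two nodes and linear costs. We prove that waiting removes this obstacle on every network. A decentralized polynomial-time algorithm pays $(1+\epsilon)V^\star+2^{O(1/\epsilon)}h^\star$ per episode, plus a total learning cost that does not grow with the number of episodes. Here $V^\star$ is the cost of the best fully informed central controller, and $h^\star\le V^\star$ is its expected number of link crossings. The algorithm is therefore within an absolute constant factor of the optimum for all networks, fleet sizes and cost functions. It is near-optimal when congestion dominates. The term in $h^\star$ cannot be removed unless NP = RP. The main step is a local dispatching rule that turns independent plans, compatible only in expectation, into a schedule in which no agent meets more congestion than it planned for.

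## 1 INTRODUCTION

The vehicles of a fleet share a network, but crowding does not harm them equally. Trivedi and Hemachandra (2023) model this as a multi-agent stochastic shortest path (SSP) problem. The cost of a link is a private factor times its congestion, and staying at a node has the minimum cost $c_{\min}$. Their aim is to minimize the total cost without a central controller and without disclosing the private costs. Their algorithm performs value iteration over joint states and actions, so its work is exponential in the number of agents. They leave scalability open.

There are good reasons to expect a negative answer. Static congestion problems with player-specific costs are hard to approximate within any factor (Chakrabarty et al., 2005). In the SSP version, the benchmark can also react to the random position of every agent.

However, the two-node example of Trivedi and Hemachandra has a feature that static problems lack: its agents leave in groups, trading waiting against congestion. We show that this feature makes the general problem approximable. Our contributions are the following.

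a) We give a decentralized polynomial-time learning algorithm, CONVOY (Section 3). Its cost per episode is $(1+O(\epsilon))V^\star+2^{O(1/\epsilon)}h^\star$, and in particular $O(V^\star)$ (Theorem 1). The cost functions need not be convex, smooth or related to one another. To our knowledge, no constant factor was known for this problem, even for centralized planning on a known deterministic network.

b) We prove a scheduling theorem (Theorem 2). Suppose that an agent who tolerates congestion $x$ is counted as using $1/x$ of a period of its link. Any independent plans that fit these capacities in expectation can be executed locally, with every tolerance respected. Total travel time grows by a factor $1+O(\epsilon)$, plus a constant per crossing. There is no logarithmic loss in the number of agents, links or tolerances.

c) We show that both waiting and the additive term are necessary for a polynomial-time guarantee, already for the linear costs of the original model (Section 5).

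We take the agents' link outcomes to be independent. The original model also allows coupled transitions, which we do not treat.

## 2 PROBLEM SETTING

Let $Z$ be a finite set of nodes and $E$ a finite set of links, each leaving a given node. Agent $i\in N=\{1,\dots,n\}$ starts every episode at $s^i_{init}$ and stops at its goal $g^i\ne s^i_{init}$.

In each period, an agent that has not stopped either waits or takes a link leaving its node. If it takes $e$, its next node is drawn from an unknown distribution $P^i(\cdot\mid e)$. The draw is independent of the past and of the other agents' actions and outcomes. The *load* of a link in a period is the number of agents taking it.

**Assumption 1 (Costs).** Waiting costs $c_{\min}=1$ per period. Taking $e$ at load $x$ costs agent $i$ an amount $c^i(e,x)\in[1,c_{\max}]$ that is nondecreasing in $x$. Agent $i$ knows $c^i$, and no one else does.

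The linear case is $c^i(e,x)=K^i_e\,x$, with private factors $K^i_e\ge1$.

**Assumption 2 (Proper policy).** From every node, each agent has a policy that reaches its goal in at most $D$ periods in expectation.

**Assumption 3 (Communication).** The agents share a clock and know $n,Z,E$ and the integers $D,c_{\max}$. Between episodes they can compute sums of vectors that they hold, and pass these sums to the links. During an episode, each link has a dispatcher that talks only to agents for which it is the next or the most recent link.

Consider a central controller that knows every $P^i$ and $c^i$ and sees all positions. It has an optimal stationary policy (Bertsekas and Tsitsiklis, 1991). Let $V^\star$ be the expected episode cost of this policy, summed over the agents, and let $h^\star$ be its expected number of crossings. By Assumption 2, the optimal cost from any joint state is at most $B:=nDc_{\max}$. Thus
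$$1\le h^\star\le V^\star\le B .$$
We write $\mathrm{Cost}_K$ for the total cost actually paid in the first $K$ episodes.

**Plans.** A *plan* is a randomized single-agent policy on a nominal clock $t=1,\dots,H$. At each nominal time before reaching the goal, it either waits or chooses a link $e$ and a *tolerance* $x\in\{1,\dots,n\}$. We call $(e,t,x)$ a *hop*, and the random sequence of hops the *itinerary*. The *nominal cost* charges 1 for a wait and $c^i(e,x)$ for a hop. The plan *misses* if it ends away from the goal.

Let $y^i(e,t,x)$ be the probability that the itinerary of agent $i$ contains $(e,t,x)$. The *usage* of link $e$ at time $t$ is
$$u(e,t)=\sum_{i\in N}\sum_{x=1}^n \frac{y^i(e,t,x)}{x}.$$

**Proposition 1.** *For every $H$ there are plans with $u(e,t)\le1$ for all $e,t$, total expected nominal cost at most $V^\star$, and total expected number of hops at most $h^\star$. Each of them misses with probability at most $2^{-\lfloor H/(2B)\rfloor}$.*

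The proof is in Appendix A.1. The proposition replaces congestion by linear capacity constraints. Following the plans directly would not work, because loads would often exceed tolerances and $c^i(e,x+1)$ may be far larger than $c^i(e,x)$.

## 3 CONVOY ALGORITHM

Fix $\delta\in(0,1)$ and a power of two $M\ge4$. Put
$$\epsilon=1/M,\quad R=2^M,\quad \sigma=1+14\epsilon,\quad m=2nM,\quad \Gamma=6480\,\epsilon^{-7},\quad C=180R^3\Gamma .$$
The horizon, the cutoff and the penalty for missing are
$$H=2B\kappa,\qquad W=c_{\max}H/\epsilon,\qquad G=W+16Dc_{\max},$$
where $\kappa$ is the least positive integer with $nG\le2^\kappa$. The remaining parameters are
$$J_{\max}=H(c_{\max}+C)+G,\qquad p_{\max}=\frac{2(C+4)B}{\epsilon},\qquad \zeta=\frac{\epsilon}{2n|E|H},\qquad \alpha=\frac{\zeta}{2nH(J_{\max}+p_{\max})},$$
$$\delta'=\frac{\delta}{n+3},\qquad n_0=\Big\lceil\alpha^{-2}\Big(|Z|+\log\frac{n|E|}{\delta'}\Big)\Big\rceil,\qquad n_1=(p_{\max}n|E|H)^2 .$$

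A link is *known* to an agent once that agent has taken it $n_0$ times. In the agent's *optimistic model*, a known link has the empirical distribution of those first $n_0$ outcomes, and an unknown link leads straight to the goal. Hats denote quantities computed in the optimistic models.

The *score* of a plan is the expectation of
$$\text{nominal cost}+C\cdot(\text{number of hops})+G\cdot\mathbf 1\{\text{miss}\}.$$
This random variable lies in $[0,J_{\max}]$.

**Algorithm 1: CONVOY.** In each episode, until all agents have stopped:

1. Call PRICE if this is the first episode, or if a link has become known to some agent since the last call. This gives the current plans and a forecast $\bar y$.
2. Execute the plans with DISPATCH for $W$ periods.
3. Each agent makes its remaining hops, one per period, ignoring tolerances.
4. An agent whose plan has missed moves in *bursts* of at most $4D$ periods. Each burst follows a policy that maximizes the probability of reaching the goal within $4D$ periods in the agent's current optimistic model.

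**Algorithm 2: PRICE.** Start with prices $p^1=0\in\mathbb R^{E\times\{1,\dots,H\}}$.

1. For $k=1,\dots,n_1$:
   - Each agent uses backward induction in its optimistic model to minimize its score plus a charge $p^k(e,t)/x$ for each hop $(e,t,x)$.
   - The agents sum their usages to obtain $\hat u^k$.
   - They obtain $p^{k+1}$ by clipping $p^k+\frac{p_{\max}}{n\sqrt{n_1}}(\hat u^k-\mathbf 1)$ coordinatewise to $[0,p_{\max}]$.
2. An agent's final plan draws one of its $n_1$ plans uniformly, independently for each agent and episode.
3. The forecast is $\bar y(e,t,x)=\zeta+\sum_i\hat y^i(e,t,x)$ for $t\le H$, and zero for $t>H$.

**Algorithm 3: DISPATCH.** Real time is divided into *runs*. A run has a window $I$ of nominal times and lasts $T\ge\sigma|I|$ periods. Its *participants* are the agents whose next hop, at the start of the run, has nominal time in $I$. All other agents wait.

*Rounds.* Draw a public offset $\theta$ uniformly from $\{0,\dots,M-1\}$. Let $t_{-1}=0$, and for $r\ge0$ let $t_r=2^\theta R^{r+1}$ and $I_r=(t_{r-1},t_r]$. Round $r=1,2,\dots$ consists of the following runs, in order.

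1. A *catch-up run* for each of $I_0,\dots,I_{r-1}$. The run for $I_k$ lasts $\sigma t_{r-1}2^{-(r-1-k)}$ periods.
2. A *fresh run* for each of the $R-1$ consecutive windows of length $t_{r-1}$ that partition $I_r$. Each lasts $\sigma t_{r-1}$ periods.

All these lengths are integers and satisfy $T\ge\sigma|I|$.

*Lanes.* For a run with window $I$, link $e$ computes
$$\nu(x)=\frac1{|I|}\sum_{t\in I}\bar y(e,t,x),\qquad \Lambda=\sum_x\nu(x),\qquad \xi_j=\frac{\Lambda}{\epsilon}(1+\epsilon)^{-j}.$$
A link with $\Lambda=0$ stays idle. Otherwise, tolerance $x$ belongs to lane $q=(e,j)$, where $j\ge0$ is least with $\xi_j\le x$. We keep only lanes that contain some tolerance. Let $\lambda_q$ be the sum of $\nu(x)$ over the tolerances of lane $q$. The lane's convoy size and time share are
$$x_q=\lceil\xi_j\rceil,\qquad \phi_q=\frac1{1+5\epsilon}\Big(\frac{\lambda_q}{x_q}+\frac{\epsilon^2}{4}(1+\epsilon)^{-j/2}\Big). \tag{1}$$
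The link gives each period to at most one lane, so that any $\ell$ consecutive periods contain more than $\phi_q\ell-2$ periods of lane $q$. This is possible by Lemmas 1 and 6 below.

*Tokens.* Each participant moves a virtual token along the integers. Its *track* starts at cell 0 and has one piece for each of its remaining hops in $I$, in order. The piece for a hop in lane $q$ consists of

- a block of $s_q=\lceil m/(x_q\phi_q)\rceil+1$ *stack cells* of lane $q$, followed by
- $m(\lceil2/\phi_q\rceil+2)$ *free cells*.

Tokens start at independent uniform cells of $\{-mT,\dots,-1\}$. Each lane has a stack, initially empty. A token is pushed onto it when it enters a block of that lane, and is popped when it leaves the block. A token that is in a stack but not on top is *buried*.

Each period has $m$ ticks. In a tick, the tokens take turns in order of agent index, and each advances one cell unless it is buried.

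*Crossings.* An agent *requests* a hop when its token enters the corresponding block. A lane ranks its requests as follows: first those whose tokens have left the block, in order of leaving, and then the others from the top of the stack down. At the start of each of its periods, lane $q$ selects its $x_q$ highest-ranked unserved requests, or all of them if there are fewer. These agents take the link together.

When the run ends, tokens and unserved requests are discarded. The agents keep the progress they have made. A participant that still has a hop in $I$ is *stranded*.

## 4 MAIN RESULTS AND OUTLINE OF PROOFS

Below, "polynomial" means polynomial in $n,|Z|,|E|,D,c_{\max}$ and $2^{1/\epsilon}$. The proofs are in Appendices A and C.

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$, CONVOY satisfies, simultaneously for all $K$,*
$$\mathrm{Cost}_K\le(1+81\epsilon)\,K\,\big(V^\star+3Ch^\star\big)+\mathcal P\log(2/\delta).$$
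*Here $C=O(\epsilon^{-7}8^{1/\epsilon})$ depends only on $\epsilon$, and $\mathcal P$ is a polynomial. Each period and each call of PRICE takes polynomially many arithmetic operations. PRICE is called at most $n|E|+1$ times.*

Since $h^\star\le V^\star$, taking $\epsilon=1/4$ gives an absolute constant factor.

**Remark 1 (Large fleets).** Suppose the costs are linear, $n\ge|E|$, and every policy makes at most $L$ crossings per agent in expectation. This covers acyclic networks, and two-node networks whose links succeed with probability at least $1/L$. Put $t=\lceil\sqrt{n/|E|}\rceil$. Either half of the agents wait throughout the first $t$ periods, or these periods contain at least $n/2$ crossings. By Cauchy–Schwarz,
$$V^\star\ge\min\Big\{\frac{nt}2,\frac{n^2}{4|E|t}\Big\}\ge\frac{n^{3/2}}{8\sqrt{|E|}},$$
while $h^\star\le nL$. Letting $\epsilon$ decrease slowly with $n$, the ratio in Theorem 1 tends to 1, uniformly over the private factors.

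The core of Theorem 1 is the following result. Let $\tau_i$ be the nominal time of agent $i$'s last hop, and let $F_i$ be the real period in which DISPATCH, run without a cutoff, makes that hop. Both are zero if there are no hops. Let $\bar h(I)$ be the sum of $\bar y(e,t,x)$ over $e$, $x$ and $t\in I$, and let $\bar h$ be the sum over all $t$.

**Theorem 2.** *Let the itineraries be independent. Let $\bar y$ be any finitely supported forecast with*
$$\bar y\ge\sum_i y^i,\qquad \sum_x\frac{\bar y(e,t,x)}x\le1+\epsilon\quad\text{for all }e,t. \tag{2}$$
*Then DISPATCH makes every hop at a load no greater than its tolerance, and*
$$\sum_i\mathbb E F_i\le(1+50\epsilon)\sum_i\mathbb E\tau_i+C\bar h .$$

The proof has three steps.

**Lanes and crossings.** A link may need many lanes, so a particular lane may open only rarely. However, a lane with small tolerance can carry only few agents. As a result, the average hop waits only a constant time for its lane, even in mean square.

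**Lemma 1.** *Under the second condition in (2), the shares of each link sum to at most 1. Moreover, summing over the lanes of all links,*
$$\Omega:=|I|\sum_q\frac{\lambda_q}{\phi_q^2}\le162\,\epsilon^{-5}\,\bar h(I).$$

The real agents keep up with their tokens.

**Lemma 2.** *If a token leaves the last free cell of a hop, then that hop was made in an earlier period. Hence DISPATCH never needs a link outcome before it has been observed.*

**Counting the stranded agents.** The stacks interact along cycles, the system is not in steady state, and a link may be overloaded for the realized itineraries. We avoid following these interactions by using only that every token move is invertible.

**Lemma 3.** *Fix the set $S$ of participants of a run and their tracks. For $z\in\mathbb Z^S$, let $N_q(z)$ be the number of tokens that $z$ places on stack cells of lane $q$. The final vector of token positions lies in $\{0,\dots,mT-1\}^S$, and it takes each value $z$ with probability at most*
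$$(mT)^{-|S|}\prod_qN_q(z)!\,.$$

This gives a moment bound that is multilinear in the agents. We can therefore average it over independent itineraries without a union bound over links.

**Lemma 4.** *Under the hypotheses of Theorem 2, fix $\theta$ and a run. For every $\eta\in(0,1]$, the expected number of stranded agents is at most*
$$\min\Big\{\frac{\Gamma\,\bar h(I)}{|I|},\ \ \eta\,\mathbb E|S|+\frac{\Gamma\,|I|\,\bar h(I)}{\eta\,T^2}\Big\}.$$

**Summing over rounds.** We use the first bound for fresh runs and the second for catch-up runs. The second bound makes the number of late agents shrink faster than the rounds grow.

To pass from Theorem 2 to Theorem 1, we also need a guarantee for PRICE. For a profile $\pi$ of plans, let $\hat J(\pi)$ be its total optimistic score, and put
$$\Phi(\pi)=\hat J(\pi)+p_{\max}\sum_{e,t}\big(\hat u_\pi(e,t)-1\big)_+ .$$

**Lemma 5.** *The output $\pi$ of PRICE satisfies $\Phi(\pi)\le\Phi(\pi')+1$ for every profile $\pi'$.*

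## 5 COMPUTATIONAL LIMITS

Both parts of the next theorem concern known deterministic networks, a common source and goal, and linear costs with polynomially bounded integer factors.

**Theorem 3.**

*(a) Suppose waiting is forbidden. For every fixed $\gamma\in(0,1)$, it is NP-hard to approximate $V^\star$ within $n^{1-\gamma}$, even with two nodes.*

*(b) Suppose waiting is allowed. For some $\gamma_0>0$, it is NP-hard to distinguish $V^\star=h^\star=3n$ from $V^\star\ge(3+\gamma_0)n$. Consequently, unless NP = RP, no algorithm with polynomial time per period guarantees*
$$\mathrm{Cost}_K\le(1+\gamma_0/4)KV^\star+\mathcal P K^{1-\gamma}$$
*with probability $1/2$, for any polynomial $\mathcal P$ and fixed $\gamma>0$.*

In particular, sublinear regret of this form against $V^\star$ itself is out of reach in polynomial time. The proof is in Appendix B.

## 6 RELATED WORK

Learning in single-agent SSP was developed by Tarbouriech et al. (2020) and Rosenberg et al. (2020), and for linear mixtures by Min et al. (2022). Trivedi and Hemachandra (2023) introduced the multi-agent congestion version, and Chavan et al. (2025) gave a regret lower bound for it. Neither of these two papers gives an algorithm polynomial in $n$. Learning results for Markov congestion games, such as Cui et al. (2022) and Etesami (2026), measure Nash regret rather than total cost.

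Player-specific congestion costs are due to Milchtaich (1996). Hardness of the static social optimum is studied by Chakrabarty et al. (2005) and Meyers and Schulz (2012). Even with common polynomial costs, the best static approximation factor grows with the degree (Paccagnan and Gairing, 2021). Bertrand et al. (2020) study deterministic networks with per-period loads and common costs. They show that the exact optimum is NP-hard and in PSPACE when $n$ is written in binary.

With deterministic links and all tolerances equal to 1, Theorem 2 concerns store-and-forward packet routing. For that problem, Leighton et al. (1994) proved that schedules of length $O(\text{congestion}+\text{dilation})$ exist, and Srinivasan and Teo (2001) obtained a centralized constant-factor approximation. Those constructions fix all paths before scheduling them. Our routes are revealed during travel, and agents with different tolerances share links.

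The closest technique is the emulation of last-come-first-served preemptive queues (El Gamal et al., 2006; Shah and Xie, 2017). We take the idea of virtual stacks from that work. Its delay bounds rest on the product-form steady state under Poisson arrivals (Kelly, 1979). Lemma 3 is a counterpart of the product form for a finite population and an empty start.

Geometric intervals are standard in completion-time scheduling (Hall et al., 1997), as is shifting them at random. PRICE applies online gradient ascent (Zinkevich, 2003) to a relaxation in the style of Whittle (1988). The treatment of unknown links follows R-max (Brafman and Tennenholtz, 2002).

## 7 DISCUSSION

With waiting, near-optimal routing needs neither the joint state space nor a party that knows all the costs. Each agent solves its own small control problem, and the agents exchange only aggregate forecasts and local requests. Cost functions and samples are never transmitted, although we do not claim differential privacy.

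Several questions remain. Our constant is very large and has not been optimized, and we do not know whether $C$ can be made polynomial in $1/\epsilon$. We bound total delay, which relies on a common waiting cost, so private waiting costs would need a further idea. Limited waiting room and coupled transitions are also open.

# APPENDIX

Appendix A proves the main results, Appendix B the hardness results, and Appendix C the intermediate lemmas. Appendix D states the standard facts that we use.

## A PROOFS OF THE MAIN RESULTS

### A.1 Proof of Proposition 1

Run the optimal central policy and label every crossing with its realized load. Let $\omega^i_t(z,a)$ be the probability that agent $i$ is at $z\ne g^i$ in period $t$ and takes the labelled action $a$. Here $a$ is either a wait or a pair $(e,x)$.

Define a plan that chooses $a$ at $(z,t)$ with probability proportional to $\omega^i_t(z,a)$, and waits if these numbers all vanish. Under the central policy, the outcome of $e$ has law $P^i(\cdot\mid e)$ whatever the label. By induction on $t$, the plan therefore reproduces $\omega^i_t$ for all $t\le H$. This gives the bounds on cost and hops.

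If $x\ge1$ agents take $e$ in period $t$, their reciprocal labels sum to 1. So $u(e,t)$ equals the probability that $e$ is used in period $t$, which is at most 1.

Every period before the end of the episode costs at least 1. From any joint state, the expected remaining duration is thus at most $B$, and the duration exceeds $2B$ with probability at most $1/2$. Iterating gives the bound on missing. ∎

### A.2 Proof of Theorem 1

Call an estimate *accurate* if it is within $\alpha$ of $P^i(\cdot\mid e)$ in total variation. By Hoeffding's inequality and a union bound over subsets of $Z$, some estimate is inaccurate with probability at most $n|E|2^{|Z|}e^{-2n_0\alpha^2}\le\delta'$.

Let $\tilde P^i$ be the optimistic model with the true distributions on the known links. Suppose the current estimates are accurate. We use two couplings.

- **(C1)** The laws of an $\ell$-step trajectory under $\tilde P^i$ and under the optimistic model differ by at most $\ell\alpha$ in total variation.
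- **(C2)** A trajectory under $\tilde P^i$ is a true trajectory that is sent to the goal at its first unknown link.

In Steps 1 and 2 we condition on the history at the start of an episode, and assume that the estimates formed so far are accurate.

**Step 1: the plans.** Let $\pi'$ be the profile of Proposition 1. Its true total score is at most $V^\star+Ch^\star+nG2^{-\kappa}\le V^\star+Ch^\star+1$. By (C2), passing to $\tilde P^i$ increases neither its score nor its usage. By (C1),
$$\Phi(\pi')\le V^\star+Ch^\star+1+nH\alpha\,(J_{\max}+p_{\max}|E|H)\le V^\star+Ch^\star+2 .$$
Lemma 5 now gives, for the current profile $\pi$,
$$\hat J(\pi)\le\Phi(\pi)\le V^\star+Ch^\star+3\le(C+4)B. \tag{3}$$
By the choice of $p_{\max}$, we get $\hat u_\pi\le1+\epsilon/2$. Since $n\zeta\le\epsilon/2$, the forecast satisfies the second condition in (2). Also $\bar h\le\hat h+1$, where $\hat h$ is the optimistic expected number of hops.

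**Step 2: one episode.** Call the episode *informative* if, with probability more than $\alpha$, some itinerary contains a link currently unknown to its agent.

Suppose it is not informative. By (C1) and (C2), the total variation distances between true and optimistic trajectories sum over the agents to at most $2nH\alpha\le\min\{\zeta,1/J_{\max}\}$. So the first condition in (2) holds. Writing $J_0$ for the total score without the hop charges, we also get $J_0\le\hat J_0+1$.

Let $X$ be the cost of the episode outside bursts, plus $16Dc_{\max}$ for each miss. In every episode, $X\le b:=nc_{\max}(W+H+16D)$.

Up to period $W$, tolerances are respected, so a hop costs at most $c^i(e,x)-1$ more than a wait. Line 3 of Algorithm 1 costs agent $i$ at most $c_{\max}H\,\mathbf 1\{F_i>W\}\le\epsilon F_i$. An agent that misses waits at most $W$ further periods before its bursts. Therefore
$$X\le\sum_i\Big[\sum_{\text{hops of }i}\big(c^i(e,x)-1\big)+(1+\epsilon)F_i+G\,\mathbf 1\{i\text{ misses}\}\Big].$$
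The nominal cost of agent $i$ is at least $\tau_i+\sum_{\text{hops}}(c^i(e,x)-1)$. Theorem 2 and (3) give
$$\mathbb EX\le(1+\epsilon)(1+50\epsilon)(J_0+C\bar h)\le(1+\epsilon)(1+50\epsilon)(V^\star+3Ch^\star). \tag{4}$$
Here we used $J_0+C\bar h\le\hat J(\pi)+1+C$ and $C+4\le2Ch^\star$.

**Step 3: all episodes.** Apply Lemma 7(a) to $X$, set to zero in episodes that are informative or start with an inaccurate estimate. We have $(1+\epsilon)^2(1+50\epsilon)\le1+81\epsilon$. By (4), with probability at least $1-\delta'$, the sum of these variables over the first $K$ episodes is at most
$$(1+81\epsilon)K(V^\star+3Ch^\star)+\frac b\epsilon\log\frac1{\delta'}\qquad\text{for all }K.$$

Every itinerary is executed in full, and unknown links are crossed at most $n|E|n_0$ times in total. By Lemma 7(b), with probability at least $1-\delta'$ there are at most $2(n|E|n_0+\log(1/\delta'))/\alpha$ informative episodes. Each has $X\le b$.

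**Step 4: bursts.** Say that a burst *succeeds* if it reaches the goal or crosses an unknown link. By Assumption 2 and Markov's inequality, some policy reaches the goal within $4D$ periods with probability at least $3/4$. With accurate estimates, (C1) and (C2) show that a burst succeeds with conditional probability at least $3/4-8D\alpha\ge1/2$.

At any time, the number of successes of an agent is at most its number of misses so far plus $|E|n_0$. By Lemma 7(b), with probability at least $1-\delta'$, its number of bursts is at all times at most
$$4\big(\text{misses so far}+|E|n_0+\log(1/\delta')\big).$$
In particular, every episode ends. A burst costs at most $4Dc_{\max}$, so the part proportional to misses is already included in $X$. The remainder is at most a polynomial times $\log(2/\delta)$.

The $n+3$ failure events have total probability at most $\delta$. This proves the cost bound. The claims about computation follow from the parameter choices, since each link becomes known to each agent only once. ∎

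### A.3 Proof of Theorem 2

By Lemma 2, we may draw the itineraries in advance. In any period a link serves one lane $q$ and carries at most $x_q$ agents. Every tolerance $x$ in that lane is an integer with $x\ge\xi_j$, so $x\ge x_q$. This proves the claim about loads.

Fix $\theta$ and write $\bar h_k=\bar h(I_k)$. An agent is *late after round $r$* if it then has an unmade hop with nominal time at most $t_r$. Round 0 is empty. Let $L_r$ be the expected number of agents late after round $r$, so that $L_0\le\bar h$.

The windows of round $r\ge1$ partition $(0,t_r]$ in increasing order. An agent that is never stranded in round $r$ is therefore not late after it. Also, every participant of a catch-up run of round $r$ was late after round $r-1$.

Apply the first bound of Lemma 4 to the fresh runs. For the catch-up run of $I_k$, put $j=r-1-k$ and apply the second bound with $\eta=2^{-j}/(4R)$. For this run, $|I_k|\le t_{r-1}R^{-j}$ and $T\ge t_{r-1}2^{-j}$. We obtain
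$$L_r\le\frac{L_{r-1}}{2R}+\frac{4R\Gamma}{t_{r-1}}\sum_{k<r}\Big(\frac8R\Big)^{r-1-k}\bar h_k+\frac{\Gamma\bar h_r}{t_{r-1}} .$$
Multiplying by $t_r=Rt_{r-1}$ and using $R\ge16$ gives
$$t_rL_r\le\tfrac12\,t_{r-1}L_{r-1}+4R^2\Gamma\sum_{k<r}2^{-(r-1-k)}\bar h_k+R\Gamma\bar h_r .$$
Sum over a finite range of $r$, use $t_0\le R^2$, and pass to the limit. This yields
$$\sum_{r\ge0}t_rL_r\le20R^2\Gamma\,\bar h. \tag{5}$$
In particular, each agent is almost surely late only finitely often.

Round $r$ lasts at most $\sigma(t_r+t_{r-1})$ periods, so it ends by period $2\sigma t_r$. Its catch-up runs end by period $4\sigma t_{r-1}$. Consider an agent with $\tau_i\in I_r$.

- If it is not late after round $r$, then $r\ge1$ and it finishes in the fresh run containing $\tau_i$. Hence $F_i\le\sigma(\tau_i+4t_{r-1})$.
- Otherwise, let $r'\ge r$ be the last round after which it is late. It finishes by the end of round $r'+1$, so $F_i\le2\sigma Rt_{r'}$.

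By (5) and $\sigma\le9/2$, agents of the second kind contribute at most $180R^3\Gamma\bar h=C\bar h$ in expectation.

It remains to average over $\theta$, which is independent of the itineraries. For a fixed $\tau\ge1$, consider the left endpoint $t_{r-1}$ of the interval $I_r$ containing $\tau$. Its nonzero values for different $\theta$ are distinct powers of two below $\tau$, so its mean is at most $2\tau/M=2\epsilon\tau$. Agents of the first kind thus contribute at most $\sigma(1+8\epsilon)\sum_i\mathbb E\tau_i$. Finally, $\sigma(1+8\epsilon)\le1+50\epsilon$. ∎

## B PROOF OF THEOREM 3

**(a)** Take a 3-CNF formula with at most $k$ variables and at most $k$ clauses, where $k\ge3$. Let $Q=k^{\lceil6/\gamma\rceil}$. Join the source to the goal by one link for each literal.

- For each variable, create $Q$ agents with factor 1 on its two literals.
- For each clause, create one agent with factor $Q^2$ on its literals.
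- Set all other factors to $Q^3$.

If the formula is satisfiable, send the variable agents along their false literals and each clause agent along one of its true literals. The cost is at most $kQ^2+k^2Q^2\le2k^2Q^2$.

Suppose it is unsatisfiable, and consider a joint action in which no factor $Q^3$ is used. For each variable, declare false one literal that carries at least $Q/2$ of its agents. Some clause then has only false literals, and its agent pays at least $Q^3/2$. So every joint action costs at least $Q^3/2$.

Since $n\le2kQ$, the gap $Q/(4k^2)$ exceeds $n^{1-\gamma}$.

**(b)** Take an instance of Lemma 8, with ground sets $X_1,X_2,X_3$. The agents are the elements of $X_1$. The nodes are the source, the goal and the elements of $X_2\cup X_3$. For all $v\in X_2$ and $w\in X_3$, there are links from the source to $v$, from $v$ to $w$, and from $w$ to the goal. Agent $i$ has factor 2 on the link from $v$ to $w$ if $(i,v,w)$ is not a triple. All other factors are 1.

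Every agent pays an integer that is at least 3. It pays exactly 3 only if it never waits, is alone on each link, and follows one of its triples. The agents that pay 3 therefore define a matching. A perfect matching gives $V^\star=h^\star=3n$. If all matchings have size at most $(1-\gamma_0)n$, then every possible episode costs at least $(3+\gamma_0)n$.

For the last claim, simulate the algorithm for a sufficiently large polynomial number $K$ of episodes. Reject as soon as the cost reaches $K(3+\gamma_0)n$, and accept otherwise. This takes polynomial time. It accepts with probability at least $1/2$ in the first case and never in the second. ∎

## C PROOFS OF THE INTERMEDIATE LEMMAS

### C.1 Proof of Lemma 1

Fix a link and index its lanes by $j$. By (2), $\sum_x\nu(x)/x\le1+\epsilon$. Lane 0 has $\lambda_0/x_0\le\Lambda/\xi_0=\epsilon$. A tolerance $x$ in lane $j\ge1$ satisfies
$$x<\xi_{j-1}=(1+\epsilon)\xi_j\le(1+\epsilon)x_j. \tag{6}$$
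Hence $\sum_j\lambda_j/x_j\le\epsilon+(1+\epsilon)^2\le1+4\epsilon$. Also $\sum_{j\ge0}(1+\epsilon)^{-j/2}\le4/\epsilon$. By (1), the shares sum to at most 1.

For $j\ge1$, inequality (6) also gives $(1+\epsilon)^j\le(1+\epsilon)\Lambda/(\epsilon x)$. Therefore
$$\sum_j\lambda_j(1+\epsilon)^j\le\Lambda+(1+\epsilon)^2\Lambda/\epsilon\le2\Lambda/\epsilon .$$
By (1) and $\epsilon\le1/4$, we have $\phi_j^{-2}\le81\epsilon^{-4}(1+\epsilon)^j$. Thus $\sum_j\lambda_j/\phi_j^2\le162\epsilon^{-5}\Lambda$. Multiply by $|I|$ and sum over the links. ∎

### C.2 Proof of Lemma 2

For given itineraries, the tokens and the service of requests are defined without reference to physical positions. We analyze this process first.

Call a move *inner* if it stays within a block. Each lane has at most one inner move per tick. Indeed, after such a move the token stays in the stack for the rest of the tick, and any token pushed above it has already used its turn. Passing through a block of lane $q$ takes $s_q-1\ge m/(x_q\phi_q)$ inner moves.

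Let $v$ be a request in lane $q$ whose token leaves the block in period $a$. Put $p=a+\lceil2/\phi_q\rceil+1$. The token leaves its last free cell in period $p+1$, so we must show that $v$ is served by period $p$. Suppose it is not.

Call a request of the lane *urgent* if it is $v$ or if its token leaves its block before the token of $v$ does. Among the requests already made, the ranking agrees with the eventual order of leaving. So urgent requests always rank above the others.

Let $p_0$ be the last period of lane $q$, up to $p$, in which fewer than $x_q$ urgent requests are served. Put $p_0=0$ if there is none. Every urgent request made before period $p_0$ has been served by the end of that period. Hence $v$, and all urgent requests served in $(p_0,p]$, enter and leave their blocks during periods $p_0,\dots,a$. Counting inner moves, there are at most $x_q\phi_q(a-p_0+1)$ such requests.

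On the other hand, the number of periods of lane $q$ in $(p_0,p]$ is more than
$$\phi_q(p-p_0)-2\ge\phi_q(a-p_0+1),$$
and each of them serves $x_q$ urgent requests. This is a contradiction.

So when a token reaches the end of a piece, its agent has already seen the outcome of that hop. The agent can then run its plan through any nominal waits to find its next hop, and it is at the right node to request it. The process with itineraries drawn in advance thus has the same law as the online process. ∎

### C.3 Proof of Lemma 3

A *configuration* consists of the token positions and the order of the tokens in each stack. We claim that the turn of token $i$ is an injective map on configurations.

The token is buried after its turn if and only if it was buried before, since a token that moves ends on top of a stack or outside all stacks. If it is buried, the turn changes nothing. If it is not, we recover the earlier configuration by moving it back one cell, and placing it on top if that cell is a stack cell. The relative order of the other tokens does not change. This proves the claim.

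The run is a composition of turns, so it is injective too. There are $(mT)^{|S|}$ equally likely initial configurations, and each final configuration therefore has probability at most $(mT)^{-|S|}$. Exactly $\prod_qN_q(z)!$ configurations have position vector $z$.

Finally, a token is never buried on a negative cell, and it moves at most $mT$ times. So it ends in $\{0,\dots,mT-1\}$. ∎

### C.4 Proof of Lemma 4

Let $\mu=1+\epsilon$. For every agent $i\in N$, participant or not, consider the *full track* built from all its hops in $I$. Let $a_{iq}$ be $\mu/(mT)$ times its number of stack cells of lane $q$. Let $f_i$ be $\mu/(mT)$ times its number of free cells. Let $w_i$ be the sum of $1/\phi_q$ over its hops in $I$. These variables depend only on the itinerary of agent $i$.

Since $m/(x_q\phi_q)\ge2/\epsilon$, we have $s_q\le\mu m/(x_q\phi_q)$. A piece in lane $q$ thus has at most $7m/\phi_q$ cells. An agent has at most $|I|$ hops in $I$. Using (2) and Cauchy–Schwarz, we get
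$$f_i+\sum_qa_{iq}\le\frac{7\mu w_i}T,\qquad \mathbb E\sum_iw_i\le\Omega,\qquad\mathbb E\sum_iw_i^2\le|I|\,\Omega. \tag{7}$$

Let $Y$ be the number of tokens still on their tracks when the run ends. By Lemma 2, the number of stranded agents is at most $Y$.

Let $\mathcal F$ be generated by all itineraries and all earlier runs. It determines $S$ and the actual tracks, each of which is a suffix of the full track. The starting cells are independent of $\mathcal F$.

Apply Lemma 3. Group the vectors $z$ by the set of tokens on free cells and by the sets of tokens on the stack cells of each lane. A token beyond its track has at most $mT$ possible positions, so it contributes a factor at most 1. Dropping the requirement that the sets be disjoint gives
$$\mathbb E[\mu^Y\mid\mathcal F]\le\prod_{i\in S}(1+f_i)\;\prod_q\;\sum_{A\subseteq S}|A|!\prod_{i\in A}a_{iq}.$$
Take logarithms, and use Jensen's inequality and $\log(1+v)\le v$. In the terms with $|A|\ge2$, enlarge $S$ to $N$. Then
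$$\mathbb E[Y\mid\mathcal F]\log\mu\le\sum_{i\in S}\Big(f_i+\sum_qa_{iq}\Big)+\sum_q\ \sum_{A\subseteq N,\ |A|\ge2}|A|!\prod_{i\in A}a_{iq}. \tag{8}$$

The last sum no longer involves $S$. By independence of the itineraries, its expectation is at most $\sum_q\sum_{k\ge2}\rho_q^k$, where
$$\rho_q=\sum_i\mathbb Ea_{iq}\le\frac{\mu^2|I|\lambda_q}{Tx_q\phi_q}.$$
By (1), $\lambda_q/(x_q\phi_q)\le1+5\epsilon$. Also $\mu^3(1+5\epsilon)\le\sigma$ for $\epsilon\le1/4$, and $x_q\ge1\ge\phi_q$. Hence
$$\rho_q\le\frac{\sigma|I|}{\mu T}\le\frac1\mu,\qquad\sum_q\rho_q\le\frac{\mu^2\Omega}T,\qquad\sum_q\frac{\rho_q^2}{1-\rho_q}\le\frac{\mu^2\sigma|I|\Omega}{\epsilon T^2}.$$
Substitute into (8), using (7), $1/\log\mu\le\mu/\epsilon$, $\mu\le5/4$ and $\sigma\le9/2$. This gives
$$\mathbb EY\le\frac{11}{\epsilon T}\,\mathbb E\sum_{i\in S}w_i+\frac{9|I|\Omega}{\epsilon^2T^2}. \tag{9}$$

By (7) and $T\ge|I|$, the right side is at most $20\epsilon^{-2}\Omega/|I|$. Lemma 1 now gives the first bound.

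For the second bound, use
$$\frac{11w_i}{\epsilon T}\le\eta+\frac{121\,w_i^2}{4\eta\epsilon^2T^2}.$$
With (7) and (9), this yields $\mathbb EY\le\eta\,\mathbb E|S|+40|I|\Omega/(\eta\epsilon^2T^2)$. Lemma 1 completes the proof, since $40\cdot162=6480$. ∎

### C.5 Proof of Lemma 5

Let $\pi^k$ be the profile of iteration $k$. Put $v^k=\hat u^k-\mathbf 1$, $d=|E|H$ and $\beta=p_{\max}/(n\sqrt{n_1})$. Then $\|v^k\|^2\le n^2d$.

Fix $p\in[0,p_{\max}]^d$. Clipping does not increase the distance to $p$. Expanding $\|p^k+\beta v^k-p\|^2$ and telescoping gives
$$\frac1{n_1}\sum_k\langle p-p^k,v^k\rangle\le\frac{p_{\max}^2d}{2\beta n_1}+\frac{\beta n^2d}2=1 .$$
Each agent minimizes its own priced score, so for every $\pi'$,
$$\hat J(\pi^k)+\langle p^k,v^k\rangle\le\hat J(\pi')+\langle p^k,\hat u_{\pi'}-\mathbf 1\rangle\le\Phi(\pi').$$
The score and usage of the output $\pi$ are the averages of those of the $\pi^k$. Thus $\hat J(\pi)+\langle p,\hat u_\pi-\mathbf 1\rangle\le\Phi(\pi')+1$. Maximizing over $p$ proves the lemma. ∎

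## D SOME USEFUL RESULTS

**Lemma 6 (Tijdeman, 1980).** *Given finitely many positive weights $\phi_q$ that sum to 1, a greedy rule produces a sequence of indices with the following property. In every prefix, of any length $\ell$, the number of occurrences of each $q$ differs from $\phi_q\ell$ by less than 1.*

When the shares of a link sum to less than 1, we add an idle index.

**Lemma 7.** *Let $X_k\in[0,b]$ be adapted to a filtration, with conditional means $\bar X_k$ given the past, and let $\epsilon\in(0,1]$. Each of the following holds for all $K$ simultaneously, with probability at least $1-\delta'$:*

*(a)* $\ \sum_{k\le K}X_k\le(1+\epsilon)\sum_{k\le K}\bar X_k+(b/\epsilon)\log(1/\delta')$;

*(b)* $\ \sum_{k\le K}\bar X_k\le2\sum_{k\le K}X_k+2b\log(1/\delta')$.

*Proof.* By convexity, $\exp\big(b^{-1}\sum_{k\le K}[sX_k-(e^s-1)\bar X_k]\big)$ is a supermartingale for every real $s$. Apply Ville's maximal inequality with $s=\epsilon$ and with $s=-1$. ∎

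**Lemma 8 (Petrank, 1994).** *There is $\gamma_0>0$ for which the following problem is NP-hard. Given disjoint sets $X_1,X_2,X_3$ of size $n$ and a set of triples in $X_1\times X_2\times X_3$, distinguish instances with $n$ disjoint triples from instances with at most $(1-\gamma_0)n$ disjoint triples.*
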